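# Exact conditions for strong convergence of a modified Mann scheme for a sequence of nonexpansive mappings and an inverse strongly monotone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, Bagherboum and Razani studied a regularized Mann scheme for a sequence of nonexpansive mappings and an $\alpha$-inverse strongly monotone mapping, with step size $0<\lambda\le2\alpha$. They assumed that a common solution exists, that the mappings vary summably, and that their limit has no additional fixed points. We drop these three assumptions and give a necessary and sufficient condition for the same scheme to converge strongly for every admissible sequence of regularization weights. We also characterize convergence to a given point for all multiples of one prescribed sequence of weights. For relaxation parameters bounded away from $0$ and $1$, we give applications to common solutions, resolvents, stationary random mappings and inconsistent problems. The earlier theorem is recovered for $\lambda<2\alpha$. It is false for $\lambda=2\alpha$, and a corrected statement is proved.

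**Keywords:** Nonexpansive mapping, variational inequality, Mann iteration, strong convergence, AKTT condition.

**MSC(2020):** Primary: 47H09; Secondary: 47J20, 47J26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitzian, and $Fix(S)$ denotes its fixed point set. For $x,y\in H$ and $t\in[0,1]$,
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{1.1}$$
The metric projection $P_C$ satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$, and
$$\|P_Cx-P_Cy\|^2\le\|x-y\|^2-\|(x-P_Cx)-(y-P_Cy)\|^2.\tag{1.2}$$

Let $A:C\to H$ be *$\alpha$-inverse strongly monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We fix $0<\lambda\le2\alpha$ and write $R:=I-\lambda A$. Then
$$\|Rx-Ry\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2,\tag{1.3}$$
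so $R$ is nonexpansive. The set
$$VI(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$$
equals $Fix(P_CR)$. Given nonexpansive mappings $S_n:C\to C$, put
$$\Omega:=\bigcap_{n=1}^\infty Fix(S_n)\cap VI(C,A).$$

Takahashi and Toyoda [16] combined Mann's iteration [12] with the mapping $P_CR$ and obtained weak convergence. Strong convergence can be forced by a vanishing pull towards a fixed vector, an idea of Halpern [10]. For one averaged mapping, Suzuki [15] showed that it is enough for the weights of this pull to tend to zero and have a divergent sum; see also Yao, Liou and Marino [17]. In 2014, Bagherboum and Razani [4] considered the scheme $x_1\in C$,
$$\begin{cases}y_n:=P_C[(1-\lambda_n)(I-\lambda A)x_n],\\ x_{n+1}:=(1-\alpha_n)x_n+\alpha_nS_ny_n.\end{cases}\tag{1.4}$$
Their Theorem 2.1 asserts that $x_n\to P_\Omega0$ under the following conditions:

- (C1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
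- (C2) $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
- (C3) $\sum_n\sup_{x\in B}\|S_{n+1}x-S_nx\|<\infty$ for each bounded $B\subset C$;
- (C4) the pointwise limit $S$ of $\{S_n\}$ satisfies $Fix(S)=\bigcap_nFix(S_n)$;
- (C5) $\Omega\ne\emptyset$.

Condition (C3) comes from Aoyama, Kimura, Takahashi and Toyoda [3]. A related summability condition is used by Boţ and Meier [6] for the Tikhonov–Mann iteration, which Cheval [9] analyses quantitatively.

Weaker sufficient conditions are known for schemes of Halpern type. Aoyama and Kimura [2] require that the weak cluster points of a bounded sequence with $z_n-S_nz_n\to0$ be common fixed points. Hirstoaga [11] and Cegielski, Reich and Zalas [8, Section 6.2] use conditions of this kind involving a bounded number of consecutive mappings. These are the closest results known to us. They assume a common fixed point and give only sufficient conditions on the mappings. Some allow quasi-nonexpansive mappings, which are not treated here.

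In this work, (C3)–(C5) are replaced by a condition that is both necessary and sufficient. Unless more is stated, we assume only that $\alpha_n\in(0,1]$ and $\sum\alpha_n=\infty$. Weights $\{\lambda_n\}\subset(0,1)$ are *admissible* if
$$\lambda_n\to0\quad\text{and}\quad\sum\alpha_n\lambda_n=\infty.$$
Under (C1), this is (C2). The weights $\lambda_n=(1+\alpha_1+\dots+\alpha_n)^{-1}$ are always admissible. Put
$$U_n:=S_nP_CR,\qquad T_n:=(1-\alpha_n)I+\alpha_nU_n,\qquad T_{m,n}:=T_{n-1}\cdots T_m,$$
with $T_{m,m}:=I$. Thus $T_n$ is one step of (1.4) without regularization.

**Definition 1.1.** A point $\omega\in C$ is *almost stationary* if
$$\lim_{m\to\infty}\sup_{n\ge m}\|T_{m,n}\omega-\omega\|=0.$$
A bounded sequence $\{z_j\}\subset C$ is *persistent* if there are integers $m_j\to\infty$ such that
$$\lim_{j\to\infty}\|z_j-U_{m_j+k}z_j\|=0\quad\text{for every fixed }k\ge0.$$
With the convention $\inf\emptyset=\infty$, we set
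$$\rho:=\inf\Big\{\liminf_{j\to\infty}\|Rz_j\|:\{z_j\}\text{ is persistent}\Big\}.$$

The first notion is not new: it says that a constant sequence is an almost-orbit in the sense of [13, 1]. Our comparison of regularized and unregularized orbits on windows of bounded total weight is also a familiar device, from the theory of asymptotic pseudotrajectories [5].

Under (C1), our main result, Theorem 2.6, says the following.

> The scheme (1.4) converges strongly for all admissible weights if and only if some almost stationary point $\omega$ satisfies $\|R\omega\|=\rho$. The limit is then $\omega$.

The theorem also gives a criterion without (C1), in terms of the orbits of $\{T_n\}$. Theorem 2.7 treats the multiples of one prescribed sequence of weights. Under (C1), Theorem 2.8 treats slowly vanishing weights and bounds the error when $\|R\omega\|>\rho$. All our necessity statements concern such classes of weights, rather than one isolated sequence. Applications and examples follow in Sections 3 and 4.

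We shall use two lemmas whose proofs are standard.

**Lemma 1.2.** *Let $D\subset H$ be closed and convex, and let nonexpansive mappings $V_j:D\to H$ converge pointwise to $V$. If $u_j\in D$, $u_j\rightharpoonup u$ and $u_j-V_ju_j\to0$, then $Vu=u$.*

*Proof.* We argue as Opial [14] does. The triangle inequality gives $\|u_j-Vu\|\le\|u_j-u\|+o(1)$. Weak convergence gives $\|u_j-Vu\|^2=\|u_j-u\|^2+\|u-Vu\|^2+o(1)$. $\square$

**Lemma 1.3.** *Let $\lambda<2\alpha$ and $\omega\in\Omega$. Let $\{z_j\}\subset C$ be bounded and let $n_j$ be arbitrary indices. Then $z_j-U_{n_j}z_j\to0$ if and only if both $z_j-P_CRz_j\to0$ and $z_j-S_{n_j}z_j\to0$. In that case,*
$$\|Rz_j\|^2-\|z_j\|^2\to\|R\omega\|^2-\|\omega\|^2.$$

*Proof.* Put $Q=P_CR$. The "if" part follows from $\|U_nz-S_nz\|\le\|Qz-z\|$. By (1.2) and (1.3),
$$\|U_nz-\omega\|^2\le\|z-\omega\|^2-\lambda(2\alpha-\lambda)\|Az-A\omega\|^2-\|z-Qz-\lambda(Az-A\omega)\|^2.$$
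So $z_j-U_{n_j}z_j\to0$ implies $Az_j\to A\omega$ and $z_j-Qz_j\to0$, and then $z_j-S_{n_j}z_j\to0$. The projection inequality yields
$$\lambda\langle Az_j,Qz_j-\omega\rangle\le\langle z_j-Qz_j,Qz_j-\omega\rangle\to0.$$
Since $\langle A\omega,z_j-\omega\rangle\ge0$, we get $\langle A\omega,z_j-\omega\rangle\to0$. Now use $\|Rz\|^2-\|z\|^2=\lambda^2\|Az\|^2-2\lambda\langle Az,z\rangle$. $\square$

## 2. Iterative scheme and strong convergence

In this section, $\{S_n\}$ is an arbitrary sequence of nonexpansive self-mappings of $C$, and $\{x_n\}$ is generated by (1.4) with admissible weights. We write
$$\beta_k:=\alpha_k\lambda_k,\qquad\sigma(m,n):=\sum_{k=m}^{n-1}\beta_k.$$

**Lemma 2.1.** *Let $m\le n$, $z\in C$, and $z_k=T_{m,k}z$ for $k\ge m$. Then*
$$\|z_n-z\|\le\sum_{k=m}^{n-1}\alpha_k\|U_kz-z\|,\tag{2.1}$$
$$\|x_n-T_{m,n}x_m\|\le\sum_{k=m}^{n-1}\beta_k\|Rx_k\|,\tag{2.2}$$
$$\|x_{k+1}-z_{k+1}\|^2\le(1-\beta_k)\|x_k-z_k\|^2+\beta_k\big(\|Rz_k\|^2-(1-\lambda_k)\|Rx_k\|^2\big),\tag{2.3}$$
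$$\sum_{k=m}^{n-1}\beta_k\big((1-\lambda_k)\|Rx_k\|^2-\|Rz_k\|^2\big)\le\|x_m-z\|^2.\tag{2.4}$$
*Moreover, changing $x_1$ or finitely many weights changes $\{x_n\}$ by a sequence tending to zero.*

*Proof.* Each $T_k$ is nonexpansive, $\|T_kz-z\|=\alpha_k\|U_kz-z\|$, and $\|x_{k+1}-T_kx_k\|\le\beta_k\|Rx_k\|$. Induction gives (2.1) and (2.2). By convexity,
$$\|x_{k+1}-z_{k+1}\|^2\le(1-\alpha_k)\|x_k-z_k\|^2+\alpha_k\|(1-\lambda_k)Rx_k-Rz_k\|^2.$$
By (1.1), the last squared norm equals
$$(1-\lambda_k)\|Rx_k-Rz_k\|^2+\lambda_k\|Rz_k\|^2-\lambda_k(1-\lambda_k)\|Rx_k\|^2.$$
This proves (2.3), and summation gives (2.4). Finally, the $k$th step of (1.4) is a $(1-\beta_k)$-Lipschitzian function of $x_k$, and $\sum\beta_k=\infty$. $\square$

Call a window of indices $[m,n)$ *short* if $m\le n$ and $\sigma(m,n)\le1$. For $\omega\in C$ and $r\ge0$, consider two conditions.

**(S)** The numbers $\varepsilon_m:=\sup\{\|T_{m,n}\omega-\omega\|:[m,n)\text{ short}\}$ tend to zero.

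**(M$_r$)** For every nonempty bounded $B\subset C$,
$$\liminf_{m\to\infty}\ \inf\Big\{\sum_{k=m}^{n-1}\beta_k\big(\|RT_{m,k}z\|^2-r^2\big):z\in B,\ [m,n)\text{ short}\Big\}\ge0.$$

Note that (M$_0$) always holds. For $t>0$, "the weights $t\lambda_n$" means any admissible sequence equal to $t\lambda_n$ for large $n$. By Lemma 2.1, the choice does not matter.

**Lemma 2.2.** *Suppose that* (S) *and* (M$_r$) *hold for $\{\lambda_n\}$. For each $t>0$, the iterates with weights $t\lambda_n$ satisfy*
$$\limsup_{n\to\infty}\|x_n-\omega\|^2\le\|R\omega\|^2-r^2.$$

*Proof.* Put $\gamma_k=t\beta_k$ and fix $0<h\le\min\{1,t\}$. Split a tail of $\mathbb N$ into consecutive blocks $[m,m')$ with
$$h/2\le\sum_{k=m}^{m'-1}\gamma_k\le h.$$
These blocks are short. In such a block, let $m\le n\le m'$ and define
$$p_k=T_{m,k}\omega,\qquad q_n=\prod_{k=m}^{n-1}(1-\gamma_k),\qquad w_k=\gamma_k\prod_{k<i<n}(1-\gamma_i).$$
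Then $\sum_{k=m}^{n-1}w_k=1-q_n$, $\ 0\le\gamma_k-w_k\le h\gamma_k$, and $q_{m'}\le e^{-h/2}$. Iterating (2.3), we obtain
$$\|x_n-p_n\|^2\le q_n\|x_m-\omega\|^2+\sum_{k=m}^{n-1}w_kc_k,\tag{2.5}$$
where $c_k=\|Rp_k\|^2-(1-t\lambda_k)\|Rx_k\|^2$.

We first show that $\{x_n\}$ is bounded. Once $\varepsilon_m\le1$, we have $c_k\le(\|R\omega\|+1)^2$. Hence (2.5) gives
$$\|x_n-\omega\|\le\sqrt{q_n}\,\|x_m-\omega\|+\|R\omega\|+2.$$
Taking $n=m'$ bounds the iterates at the ends of the blocks. The same inequality then bounds all of them.

Below, $K$ denotes constants independent of $h$ and of the block. The terms $o(1)$ tend to zero as $m\to\infty$, uniformly within the block. Put $d=\|R\omega\|^2-r^2$ and $z_k=T_{m,k}x_m$. By (2.2), $\|x_k-z_k\|\le Kh$. Together with (S), this gives
$$|c_k-d|\le K,\qquad c_k-d\le r^2-\|Rz_k\|^2+Kh+o(1).$$
Applying (M$_r$) to the bounded set of all iterates, we get
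$$\sum_{k=m}^{n-1}w_k(c_k-d)\le t\sum_{k=m}^{n-1}\beta_k\big(r^2-\|Rz_k\|^2\big)+Kh^2+o(1)\le Kh^2+o(1).$$
Therefore, by (2.5) and (S), the numbers $a_n=\max\{\|x_n-\omega\|^2-d,0\}$ satisfy
$$a_n\le q_na_m+Kh^2+o(1).$$
Along the ends of the blocks, it follows that
$$\limsup a_m\le\frac{Kh^2}{1-e^{-h/2}}\le4Kh.$$
Hence $\limsup a_n\le5Kh$ along all indices. Let $h\to0$. $\square$

The next lemma relates orbits to persistent sequences. Given $\omega\in C$, numbers $b,r\ge0$ and $L\in\mathbb N$, let $D_L$ be the set of indices $k$ for which some $u\in C$ satisfies
$$\|u-\omega\|\le b+1,\qquad\|Ru\|<r,\qquad\max_{0\le i<L}\|u-U_{k+i}u\|<1/L.\tag{2.6}$$

**Lemma 2.3.** *Assume* (C1).

1. *For each $L$, there are $\eta>0$, $N$ and $m_0$ with the following property. Let $m_0\le m<n$ and $\|T_{m,k}\omega-\omega\|\le\eta$ for $m\le k\le n$. Then, for each $z\in C$ with $\|z-\omega\|\le b$, at most $N$ indices $k\in[m,n)\setminus D_L$ satisfy $\|RT_{m,k}z\|<r$.*
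2. *If $r<\rho$, then $D_L$ is finite for some $L$.*

*Proof.* (1) Choose $a>0$ and $m_0$ such that $a\le\alpha_k\le1-a$ for $k\ge m_0$. Put $\varepsilon=1/(2L^2)$ and $\eta=a\varepsilon/4$. Write
$$z_k=T_{m,k}z,\quad p_k=T_{m,k}\omega,\quad g_k=z_k-U_kz_k,\quad f_k=p_k-U_kp_k.$$
For $m\le k<n$, we have $\|f_k\|=\|p_{k+1}-p_k\|/\alpha_k\le\varepsilon/2$. Also, by (1.1),
$$\|z_{k+1}-p_{k+1}\|^2\le\|z_k-p_k\|^2-a^2\|g_k-f_k\|^2.$$
Thus $\|z_k-\omega\|\le b+1$, and at most $N_0=4b^2/(a\varepsilon)^2$ indices in $[m,n)$ have $\|g_k\|>\varepsilon$.

Suppose that $[k,k+L)\subset[m,n)$ contains none of these indices. For $0\le i<L$,
$$\|z_k-U_{k+i}z_k\|\le2\|z_k-z_{k+i}\|+\|g_{k+i}\|\le(2i+1)\varepsilon<1/L.$$
For such $k$, the inequality $\|Rz_k\|<r$ implies $k\in D_L$. So we may take $N=L(N_0+1)$.

(2) If every $D_L$ is infinite, choose $m_L\in D_L$ with $m_L\ge L$ and a corresponding point $u_L$ in (2.6). Then $\{u_L\}$ is persistent, so $\rho\le r$. $\square$

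Two more lemmas are needed for necessity. In both, $\{\delta_n\}\subset[0,1)$ is a sequence tending to zero.

**Lemma 2.4.** *Assume* (C1) *and let $\rho<r<\infty$. There are nonincreasing admissible weights $\lambda_n\ge\delta_n$ such that, if $\{x_n\}$ is bounded, then $\liminf\|Rx_n\|\le r$.*

*Proof.* Take a persistent sequence with $\|Rz_j\|\le r$ for all $j$. After passing to a subsequence, we may suppose that
$$n_j:=m_j+j^2\le m_{j+1},\qquad\sum_{k=m_j}^{n_j-1}\|z_j-U_kz_j\|\le1/j.$$
By (2.1), $\|RT_{m_j,k}z_j\|\le r+1/j$ for $k\in[m_j,n_j)$. Put $n_0=1$ and
$$\lambda_n=\max\Big\{\frac1{j+1},\ \sup_{k\ge n}\delta_k\Big\}\qquad(n_{j-1}\le n<n_j).$$
These weights are nonincreasing and tend to zero, and $\sigma(m_j,n_j)\to\infty$. By (2.4), some $k\in[m_j,n_j)$ satisfies
$$(1-\lambda_k)\|Rx_k\|^2\le(r+1/j)^2+\frac{\|x_{m_j}-z_j\|^2}{\sigma(m_j,n_j)}.$$
Let $j\to\infty$. $\square$

**Lemma 2.5.** *Let $\Lambda$ be either the class of nonincreasing admissible weights or the class of admissible weights with $\lambda_n\ge\delta_n$ for all $n$. Suppose that (1.4) converges strongly for each member of $\Lambda$. Then the limit $\omega$ is the same for all members. If $\Lambda$ is the first class, or if $\delta_n\equiv0$, then $\omega$ is almost stationary.*

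*Proof.* Suppose that $\lambda_1,\dots,\lambda_N$ have been chosen and respect the constraint defining $\Lambda$. To *follow* a sequence $\mu\in\Lambda$ means to put, for $n>N$, $\lambda_n=\min\{\lambda_N,\mu_n\}$ in the first case and $\lambda_n=\mu_n$ in the second. This preserves the constraint, and the new weights eventually agree with $\mu$. By Lemma 2.1, the iterates tend to the limit belonging to $\mu$.

Suppose that $\mu,\mu'\in\Lambda$ have different limits. Follow them alternately. Let stage $j$ last until it has contributed at least $1$ to $\sum\beta_n$ and the iterate is within $1/j$ of the corresponding limit. The resulting weights are at most $\max\{\mu_n,\mu_n'\}$, so they belong to $\Lambda$. Their iterates diverge, a contradiction.

For the last assertion, fix $\mu\in\Lambda$ and suppose that $\omega$ is not almost stationary. There are $\varepsilon>0$ and pairs $m<n$, with $m$ arbitrarily large, such that $\|T_{m,n}\omega-\omega\|>3\varepsilon$.

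Follow $\mu$ up to such an $m$, taken so large that $\|x_m-\omega\|<\varepsilon$ and this stage has contributed at least $1$ to $\sum\beta_k$. On $[m,n)$, use a constant weight
$$0<c\le\min\{\lambda_{m-1},\mu_m,\dots,\mu_{n-1}\}.$$
As $c\to0$, we have $x_n\to T_{m,n}x_m$. So $c$ can be chosen with $\|x_n-\omega\|>\varepsilon$. Repeating this construction gives a member of $\Lambda$ whose iterates do not tend to $\omega$, a contradiction. $\square$

Call a level $r\ge0$ *transient* if, for every nonempty bounded $B\subset C$,
$$\limsup_{m\to\infty}\ \sup_{z\in B}\sum_{\{k\ge m\,:\,\|RT_{m,k}z\|<r\}}\alpha_k<\infty.$$
We can now prove the main result.

**Theorem 2.6.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $0<\lambda\le2\alpha$, and let $\{S_n\}$ be any sequence of nonexpansive self-mappings of $C$. Suppose that $\alpha_n\in(0,1]$ and $\sum\alpha_n=\infty$. The following are equivalent.*

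- (i) *The scheme (1.4) converges strongly for all admissible weights.*
- (ii) *There is an almost stationary point $\omega$ such that every level $0\le r<\|R\omega\|$ is transient.*

*If* (C1) *holds, they are also equivalent to each of the following.*

- (iii) *The scheme (1.4) converges strongly for all nonincreasing admissible weights.*
- (iv) *There is an almost stationary point $\omega$ with $\|R\omega\|=\rho$.*

*A point $\omega$ as in* (ii), *or as in* (iv) *under* (C1), *is the limit for all admissible weights and all $x_1\in C$.*

*Proof.* (ii)⇒(i). Fix admissible weights. Condition (S) holds because $\omega$ is almost stationary. If $r$ is transient, then for large $m$ the sums in (M$_r$) are at least $-Kr^2\sup_{k\ge m}\lambda_k$, where $K$ depends on $B$ and $r$. Thus (M$_r$) holds for $r=0$ and for every $0\le r<\|R\omega\|$. Lemma 2.2 gives $x_n\to\omega$.

(i)⇒(ii). By Lemma 2.5, there is a common limit $\omega$, and it is almost stationary. Suppose that some $r<\|R\omega\|$ is not transient. Then there are a bounded sequence $\{z_j\}\subset C$ and indices $m_j<n_j\le m_{j+1}$ such that
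$$\sum_{k\in E_j}\alpha_k\ge j^2,\qquad\text{where }E_j=\{k\in[m_j,n_j):\|RT_{m_j,k}z_j\|<r\}.$$
Put $\lambda_k=1/(j+1)$ for $k\in E_j$, and $\lambda_k=2^{-k}$ for all remaining indices. These weights are admissible, so $x_k\to\omega$. Hence there is $c>0$ such that $(1-\lambda_k)\|Rx_k\|^2\ge r^2+c$ for large $k$.

Since $\omega$ is almost stationary, the points $T_{m_j,k}z_j$ are uniformly bounded for large $j$. Apply (2.4) on $[m_j,n_j)$ with $z=z_j$. The indices outside $E_j$ have total weight at most $1$. Thus, for a constant $K$ and all large $j$,
$$\frac{cj^2}{j+1}-K\le\|x_{m_j}-z_j\|^2.$$
The right side is bounded, a contradiction.

Now assume (C1). The implication (i)⇒(iii) is trivial.

(iii)⇒(iv). Lemma 2.5 gives an almost stationary common limit $\omega$. Then $T_n\omega\to\omega$, and so $U_n\omega\to\omega$. The constant sequence $\omega$ is therefore persistent, which gives $\rho\le\|R\omega\|$. Lemma 2.4 gives $\|R\omega\|\le r$ for every $r>\rho$.

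(iv)⇒(ii). Let $r<\rho$, and let $B\subset C$ lie in the ball of radius $b$ about $\omega$. By Lemma 2.3(2), some $D_L$ is finite. For large $m$, Lemma 2.3(1) applies to every $n>m$. Hence, for each $z\in B$, at most $N$ indices $k\ge m$ satisfy $\|RT_{m,k}z\|<r$. So $r$ is transient. $\square$

Convergence may fail for some weights and still hold for a prescribed family such as $t/n$. The next theorem describes this case and does not require (C1).

**Theorem 2.7.** *In the setting of Theorem 2.6, fix admissible weights $\{\lambda_n\}$ and $\omega\in C$. The scheme with weights $t\lambda_n$ converges strongly to $\omega$ for every $t>0$ if and only if* (S) *and* (M$_{\|R\omega\|}$) *hold.*

*Proof.* Sufficiency is Lemma 2.2. For necessity, fix $t>0$ and let $x_n\to\omega$ be the corresponding iterates. On short windows with $m$ large, (2.2) gives
$$\|T_{m,n}\omega-\omega\|\le\|x_m-\omega\|+\|x_n-\omega\|+t\sup_{k\ge m}\|Rx_k\|.$$
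Thus $\limsup\varepsilon_m\le t\|R\omega\|$. Letting $t\to0$ proves (S).

By (2.4), uniformly over short windows and over $z$ in a bounded set,
$$\sum_{k=m}^{n-1}\beta_k\big(\|RT_{m,k}z\|^2-\|R\omega\|^2\big)\ge-\frac{\|\omega-z\|^2}{t}-o(1).$$
Letting $m\to\infty$ and then $t\to\infty$ proves (M$_{\|R\omega\|}$). $\square$

**Theorem 2.8.** *In the setting of Theorem 2.6, assume* (C1).

1. *Suppose that $\omega$ satisfies* (S), *as it does when $\|U_n\omega-\omega\|=o(\lambda_n)$. Then $\rho\le\|R\omega\|$ and*
$$\limsup_{n\to\infty}\|x_n-\omega\|\le\sqrt{\|R\omega\|^2-\rho^2}.\tag{2.7}$$
2. *If $\omega$ is almost stationary, the supremum of the left side of (2.7) over all admissible weights is at least $\|R\omega\|-\rho$.*
3. *The following are equivalent:*
   - (a) *for some $\{\delta_n\}\subset[0,1)$ tending to zero, the scheme converges strongly for all admissible weights $\lambda_n\ge\delta_n$;*
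   - (b) *some $\omega\in C$ satisfies $U_n\omega\to\omega$ and $\|R\omega\|=\rho$.*

*Proof.* (1) By (2.1), the condition $\|U_n\omega-\omega\|=o(\lambda_n)$ implies (S). Condition (S) implies $U_n\omega\to\omega$, so $\rho\le\|R\omega\|$. For $0\le r<\rho$, Lemma 2.3 shows that the sums in (M$_r$) are at least $-Nr^2\sup_{k\ge m}\beta_k$ when $m$ is large. So Lemma 2.2 applies for these $r$ and for $r=0$, and (2.7) follows.

(2) By (1), the iterates are bounded for all admissible weights. Combine Lemma 2.4 with $\|x_n-\omega\|\ge\|R\omega\|-\|Rx_n\|$.

(3) If (b) holds, take $\delta_n=\min\{1/2,\|U_n\omega-\omega\|^{1/2}\}$ and apply (1). If (a) holds, Lemma 2.5 gives a common limit $\omega$. Since $x_{n+1}-T_nx_n\to0$, we have $U_n\omega\to\omega$, and so $\rho\le\|R\omega\|$. Lemma 2.4 gives the opposite inequality. $\square$

## 3. Applications

Condition (C1) is assumed throughout this section. In Subsections 3.1–3.3, we also assume that $\lambda<2\alpha$ and $\Omega\ne\emptyset$, and we write $\omega=P_\Omega0$.

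### 3.1. Common solutions

The following is the exact replacement for (C3) and (C4) in [4, Theorem 2.1]. It involves neither orbits nor the sequence $\{\alpha_n\}$.

**Theorem 3.1.** *The scheme (1.4) converges strongly to $\omega$ for all admissible weights if and only if the following holds.*

**(W)** *If $\{z_j\}\subset C$ is bounded, $m_j\to\infty$, $z_j-P_CRz_j\to0$, and $z_j-S_{m_j+k}z_j\to0$ for every $k\ge0$, then $\liminf\|z_j\|\ge\|\omega\|$.*

*Proof.* Every $T_n$ fixes $\omega$, so $\omega$ is almost stationary and $\rho\le\|R\omega\|$. By Lemma 1.3, the sequences in (W) are precisely the persistent ones, and (W) is equivalent to $\rho\ge\|R\omega\|$. Apply Theorem 2.6. $\square$

By Lemma 1.2, the weak cluster points of a sequence in (W) lie in $VI(C,A)$. Hence (W) holds whenever these points are also common fixed points. In particular, it holds under the cluster point condition recalled in the Introduction, and under its version for a bounded number of consecutive mappings.

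Call $\{V_k\}_{k\ge0}$ a *limit pattern* if there are $m_j\to\infty$ such that $S_{m_j+k}\to V_k$ pointwise for every $k$.

**Corollary 3.2.** *Suppose that every subsequence of $\{S_n\}$ has a pointwise convergent subsequence. Then (1.4) converges strongly to $\omega$ for all admissible weights if and only if, for each limit pattern, $\omega$ is the point of least norm in $VI(C,A)\cap\bigcap_kFix(V_k)$.*

*Proof.* Each such intersection contains $\omega$, and each of its points gives a constant sequence as in (W). This proves necessity.

Suppose that (W) fails. By a diagonal argument, we may assume that $z_j\rightharpoonup z$ with $\|z\|<\|\omega\|$, and that $S_{m_j+k}\to V_k$ pointwise for every $k$. Lemma 1.2 places $z$ in the corresponding intersection. $\square$

The compactness assumption is automatic in finite dimensions, by the Arzelà–Ascoli theorem. In any dimension, if $S_n\to S$ pointwise, the criterion becomes
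$$P_{Fix(S)\cap VI(C,A)}0\in\bigcap_nFix(S_n).$$
This contains [4, Theorem 2.1] for $\lambda<2\alpha$.

### 3.2. Maximal monotone operators

Let $G$ be maximal monotone with domain $D(G)\subset C$, and put $J_s=(I+sG)^{-1}$ for $s>0$. We use the following facts from [7]. The mapping $J_s$ is nonexpansive and $Fix(J_s)=G^{-1}(0)$. The set $\overline{D(G)}$ is convex, and $J_sz\to z$ as $s\to0$ for each $z$ in it. Finally, if $u_j\rightharpoonup u$, $v_j\to v$ and $v_j\in Gu_j$, then $v\in Gu$.

Theorem 3.7 of [4] takes $S_n=J_{r_n}$ with $\inf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. The exact condition is as follows.

**Theorem 3.3.** *Let $S_n=J_{r_n}|_C$ with $r_n>0$. The scheme converges strongly to $\omega$ for all admissible weights if and only if at least one of the following holds:*

- (a) *$\liminf_{m}\max_{0\le k\le L}r_{m+k}>0$ for some $L$;*
- (b) *$\omega$ is the point of least norm in $\overline{D(G)}\cap VI(C,A)$.*

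*Proof.* Let $\{z_j\}$ be as in (W). Its weak cluster points lie in $\overline{D(G)}\cap VI(C,A)$, so (b) implies (W).

Under (a), there are numbers $s_j$, bounded away from zero, such that $u_j=J_{s_j}z_j$ satisfies $z_j-u_j\to0$. Since $(z_j-u_j)/s_j\in Gu_j$, the weak cluster points lie in $\Omega$. Again (W) holds.

If (a) fails, choose $m_j\to\infty$ with $r_{m_j+k}\le1/j$ for $0\le k\le j$. Every point of $\overline{D(G)}\cap VI(C,A)$ then gives a constant sequence as in (W). Hence (W) implies (b). $\square$

### 3.3. Stationary random mappings

Random mappings can violate (W), for instance through arbitrarily long runs of the identity. Weights of order $1/n$ still work, and no independence is needed.

**Theorem 3.4.** *Let $H$ be separable, and let $\{\xi_n\}$ be a stationary sequence of random elements of a measurable space. Let $S_n=V_{\xi_n}$, where each $V_\xi:C\to C$ is nonexpansive and $\xi\mapsto V_\xi x$ is measurable for each $x$. Suppose that $\Omega$ is almost surely equal to a fixed nonempty set. If $0<\inf n\lambda_n\le\sup n\lambda_n<\infty$, then $x_n\to\omega$ almost surely.*

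*Proof.* Fix $b\in\mathbb N$ and a rational number $0\le r<\|R\omega\|$, and consider the sets $D_L$ defined by (2.6). They decrease with $L$. In (2.6), the point $u$ may be restricted to a countable dense subset of $\{u\in C:\|u-\omega\|\le b+1\}$. So the indicators of the events $\{k\in D_L\}$ form a measurable stationary sequence.

Suppose that $1\in D_L$ for all $L$, with corresponding points $u_L$. Then $u_L-U_iu_L\to0$ for every $i$, and $\|Ru_L\|<r$. By Lemmas 1.2 and 1.3, a weak cluster point of $\{u_L\}$ lies in $\Omega$ and has norm less than $\|\omega\|$. This is impossible, so $\mathbb P(1\in D_L)\to0$.

By Birkhoff's ergodic theorem, $D_L$ almost surely has a natural density $d_L$, and $\mathbb E\,d_L=\mathbb P(1\in D_L)$. Since $d_L$ decreases, $d_L\to0$ almost surely.

There is a constant $K$ such that, for large $m$, each short window $[m,n)$ satisfies $n\le Km$, and $\beta_k\le K/m$ on it. By Lemma 2.3(1), the sums in (M$_r$) with $\|z-\omega\|\le b$ are at least
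$$-\frac{Kr^2}{m}\Big(N+\#\big(D_L\cap[1,Km]\big)\Big).$$
This tends to $-K^2r^2d_L$ as $m\to\infty$. Letting $L\to\infty$, we see that almost surely (M$_r$) holds for all the countably many values of $r$ considered. Conditions (S) and (M$_0$) are trivial here, so Lemma 2.2 completes the proof. $\square$

### 3.4. Inconsistent problems and the step size $2\alpha$

We now allow both $\Omega=\emptyset$ and $\lambda=2\alpha$.

**Theorem 3.5.** *Suppose that $S_n\to S$ pointwise, and put $U=SP_CR$. If $Fix(U)=\emptyset$, the scheme does not converge strongly for any admissible weights. Otherwise, $\|Rz\|$ has a unique minimizer $\omega$ on $Fix(U)$, and:*

1. *$x_n\to\omega$ for all admissible weights with $\|U_n\omega-\omega\|=o(\lambda_n)$;*
2. *the scheme converges strongly for all admissible weights if and only if $\omega$ is almost stationary, and the limit is then $\omega$.*

*Proof.* If $x_n\to x$, then $U_nx\to x$, so $x\in Fix(U)$. This proves the first assertion.

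Let $Fix(U)\ne\emptyset$, and put $V=RSP_C$ and $V_n=RS_nP_C$ on $H$. The mapping $R$ is a bijection from $Fix(U)$ onto the closed convex set $Fix(V)$, with inverse $SP_C$. Hence $\omega$ exists and is unique.

For a persistent sequence $\{z_j\}$,
$$\|Rz_j-V_{m_j}Rz_j\|\le\|z_j-U_{m_j}z_j\|\to0.$$
By Lemma 1.2, the weak cluster points of $\{Rz_j\}$ lie in $Fix(V)$. Thus $\rho\ge\|R\omega\|$, and equality holds because $U_n\omega\to\omega$.

Now (1) follows from Theorem 2.8(1). Every almost stationary point belongs to $Fix(U)$, so (2) follows from Theorem 2.6. $\square$

## 4. Numerical examples

In all the examples, $C=H$ and $\alpha_n=1/2$.

**Example 4.1.** Let $H=\mathbb R$, $Ax=x-1$, $\alpha=1$, $\lambda=2$ and $S_nx=2-x$. For any admissible weights, (C1)–(C5) hold and $\Omega=\{1\}$. However,
$$x_{n+1}-2=(1-\lambda_n/2)(x_n-2),$$
so $x_n\to2$. Thus [4, Theorem 2.1] is false at $\lambda=2\alpha$; its proof needs the factor $2\alpha-\lambda$ to be positive. Theorem 3.5 gives the correct limit, since $U=I$ and $Rz=2-z$.

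If instead $S_nx=1-(1-1/n)(x-1)$, then (C1)–(C5) still hold. Now $T_{m,n}2\to1$ as $n\to\infty$, so $2$ is not almost stationary. By Theorems 3.5 and 2.6, the scheme diverges for some nonincreasing admissible weights.

**Example 4.2.** Let $H=\mathbb R^2$ and $A=0$. Let $S_n$ be the projection onto the half-plane
$$\{x:\langle x-(2,0),(\cos\phi_n,\sin\phi_n)\rangle\le1\}.$$
For both $\phi_n=n$ and $\phi_n=\sqrt n$, the set $\Omega$ is the closed unit disc centred at $(2,0)$, and $\omega=(1,0)$.

For $\phi_n=n$, each limit pattern has angles $\phi+k$, which are dense modulo $2\pi$. By Corollary 3.2, $x_n\to\omega$ for all admissible weights. Here (C3) fails. The cluster point condition also fails for every fixed number of consecutive mappings, because finitely many half-planes do not cut out a disc.

For $\phi_n=\sqrt n$, one limit pattern has all its angles equal to zero. Hence $\rho=0$. By Theorem 2.8, the supremum of $\limsup\|x_n-\omega\|$ over admissible weights is exactly $1$.

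**Example 4.3.** Let $H=\mathbb R$, $A=0$ and $S_nx=x+(-1)^n/\sqrt n$. No $S_n$ has a fixed point, and (C3) fails. Nevertheless, $|T_{m,n}0|\le1/(2\sqrt m)$ and $\rho=0$. So $x_n\to0$ for all admissible weights.

For $S_nx=x+1/n$, condition (C3) holds but no point is almost stationary. The scheme therefore diverges for some admissible weights.

**Example 4.4.** Let $H=\mathbb R^2$ and $A=0$, and let every $S_n$ be the projection onto $\{(s,t):s\ge1\}$. Then $\rho=1$, and $x_n\to(1,0)$ for all admissible weights. The almost stationary point $(1,1)$ gives equality in (2.7), and the almost stationary point $(2,0)$ gives equality in Theorem 2.8(2). Both bounds are therefore sharp.
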